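# The Price of an Unknown Scale in Nonparametric Regression with Missing Responses and Auxiliary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression with normal errors, responses missing at random, and a scale that depends on the predictor and on $D$ auxiliary covariates. The regression function has Sobolev smoothness $\alpha>1$, and the scale and the design density of complete cases are bounded above and below. We ask how many additional observations a statistician needs to match, in every decision problem about the regression function with a bounded loss, a dealer who has $n$ observations and knows all nuisance functions. Any scale estimator that uses a fixed fraction of the sample and has weighted squared error $t_n\to0$, uniformly in the predictor, shows that $(1+o(1))nt_n$ additional observations suffice. None are needed if $t_n=o(n^{-1/(4\alpha+2)})$. A converse with the same constant, for the error averaged over the predictor, holds for arbitrary shrinking classes of scales with a common design, availability likelihood and information function. For a $\beta$-Hölder squared scale, the number is zero if $\beta>(D+1)/(8\alpha+2)$ and has exact order $n^{(D+1)/(2\beta+D+1)}$ otherwise. For a shrinking Sobolev class with independent uniform auxiliary covariates, its sharp constant is found.

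**Key Words:** Adaptation, Asymptotic equivalence, Deficiency, Heteroscedasticity, MAR, Pinsker constant

## 1. Introduction

Consider the regression model
$$Y=m(X)+\sigma(X,\mathbf Z)\epsilon, \tag{1}$$
where $X\in[0,1]$ is the predictor, $\mathbf Z\in[0,1]^D$ is a vector of auxiliary covariates, and $U:=(X,\mathbf Z)$ has density $f$. The response is missing at random (MAR). We observe a sample from $(U,A,AY)$, where $A$ is Bernoulli with availability likelihood $\mathbb P(A=1\mid U,Y)=w(U)$. The estimand is $m$, and $\eta:=(f,w,\sigma)$ is the nuisance.

Efromovich and Pinsker (1996) showed that, without auxiliary covariates, the sharp minimax mean integrated squared error (MISE) can be reached while ignoring the scale. Efromovich (2013) found that the scale matters once it depends on $\mathbf Z$. Jiang and Efromovich (2020) treated MAR responses. Their bound depends on $\eta$ through the information function
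$$\mathcal I(x):=\int f(x,\mathbf z)w(x,\mathbf z)\sigma^{-2}(x,\mathbf z)\,d\mathbf z, \tag{2}$$
and they propose a plug-in estimator that attains it when $f$ and $w$ are smooth. The question behind this work is whether knowledge of the nuisance is worth anything. The answer obtained there concerns the leading term of one risk.

The natural framework for all risks at once is Le Cam's comparison of experiments. Most white noise approximations of regression take the variance as known; see Brown and Low (1996), Brown et al. (2002), Reiß (2008) and Jirak, Meister and Rohde (2026). Carter (2007) includes an unknown variance function in the parameter. He assumes an equidistant design, no auxiliary covariates, and a log-variance of Hölder smoothness greater than one.

For a finite-dimensional parameter, estimated weights cost nothing to first order (Carroll 1982; Robinson 1987), and their second-order effect on particular estimators has been computed (Carroll, Wu and Ruppert 1988). In other semiparametric models, Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006) found that a Pinsker constant of the nuisance governs the second-order quadratic risk. These two papers are the closest antecedents of the phenomenon described here.

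The aim of this paper is to find what an unknown scale costs when all bounded losses for the curve $m$ are considered. As in Hodges and Lehmann (1970), cost is measured in additional observations. Under normal errors, $\alpha>1$ and bounds on the nuisance, we reduce this question to estimation of the scale. Theorem 2.2 turns any scale estimator with error $t_n$ into a procedure that needs about $nt_n$ additional observations. Theorem 2.1 reverses the reduction, with the same constant, for shrinking classes of scales that share $f$, $w$ and $\mathcal I$. Neither theorem assumes smoothness, convexity or an entropy bound for the nuisance. Errors of smaller order than
$$\kappa_n:=n^{-1/(4\alpha+2)}$$
turn out to be free. This produces a curse of dimensionality that the leading term of the MISE does not show.

Section 2 states the lower bound, describes the procedure, and applies both to Hölder and Sobolev scales. Section 3 contains the proofs, and Section 4 lists what remains open.

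We use the game terminology of Efromovich (2013). The dealer knows $\eta$. The statistician knows only a class $\mathcal H_n$ that contains it. Both know the class of regression functions and the loss, and neither knows $m$.

## 2. Asymptotic Theory

Let $\varphi_0:=1$ and $\varphi_j(x):=2^{1/2}\cos(\pi jx)$. Throughout, $\alpha>1$ and $Q>0$ are fixed, and $m$ belongs to
$$\mathcal E:=\Big\{\sum_{j\ge0}\theta_j\varphi_j:\ \sum_{j\ge0}[1+(\pi j)^{2\alpha}]\theta_j^2\le Q\Big\}.$$

**Assumption 2.1.** *The error $\epsilon$ is standard normal and independent of $U$.*

**Assumption 2.2.** *For a known constant $B\ge2$, every $\eta\in\mathcal H_n$ satisfies $B^{-1}\le\sigma^2\le B$ and $B^{-1}\le\int f(x,\mathbf z)w(x,\mathbf z)d\mathbf z\le B$.*

In the two theorems below, $D$ may depend on $n$.

A decision problem consists of a measurable action space and a loss $L(m,a)\in[0,1]$ that is measurable in $a$. Rules may be randomized. The dealer's minimax risk with $n$ observations is
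$$R_n(L,\eta):=\inf_{\hat a}\sup_{m\in\mathcal E}\mathbb E^n_{m,\eta}L(m,\hat a).$$
The regret of a statistician with $N$ observations is
$$\Delta(N,n):=\sup_L\ \inf_{\hat a}\ \sup_{\eta\in\mathcal H_n}\Big[\sup_{m\in\mathcal E}\mathbb E^N_{m,\eta}L(m,\hat a)-R_n(L,\eta)\Big]. \tag{3}$$
The first supremum is over all decision problems, so testing, confidence sets and estimation under any bounded loss are included. The regret does not increase when $N$ grows or when $\mathcal H_n$ is reduced.

Let $0\le t_n\to0$. We say that the statistician **matches the dealer at price $t_n$** if $\Delta(N_n,n)\to0$ for some integers
$$n\le N_n\le n+(1+o(1))nt_n.$$
Price zero means that $\Delta(n,n)\to0$.

Now consider estimation of the precision $\omega:=\sigma^{-2}$ from a sample with $m\equiv0$. For a weight function $v$, set
$$\ell(v,\eta;x):=\frac1{\mathcal I(x)}\int\big[fw\,\sigma^2(v-\omega)^2\big](x,\mathbf z)\,d\mathbf z. \tag{4}$$
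We say that the scale is **estimable with accuracy $t_n$** from $s_n$ observations if there are estimators $\hat v$ based on that many observations, and numbers $t_n'\le(1+o(1))t_n+o(\kappa_n)$, such that
$$\sup_{\eta\in\mathcal H_n}\mathbb P^{s_n}_{0,\eta}\Big(\operatorname*{ess\,sup}_x\ell(\hat v,\eta;x)>t_n'\Big)\to0. \tag{5}$$
Truncation can only reduce (4), so we may always take $B^{-1}\le\hat v\le B$.

The lower bound concerns local classes.

**Assumption 2.3.** *All members of $\mathcal H_n$ have the same $f$, $w$ and $\mathcal I$. Their precisions satisfy $\|\omega/\omega_0-1\|_\infty\le\rho_n\to0$, where $\omega_0$ is the precision of one member.*

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold, and suppose that the statistician matches the dealer at price $t_n$.*

*(a) The scale is estimable with accuracy $t_n$ from $(1+o(1))n$ observations, with the supremum over $x$ in (5) replaced by $\int_0^1\ell(\hat v,\eta;x)q_n(x)dx$. Here $q_n$ is the probability density defined in (12), and it is bounded above and away from zero uniformly in $n$.*

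*(b) If $fw\sigma^{-2}/\mathcal I$ does not depend on $x$ for any member of $\mathcal H_n$, the same holds with (5) unchanged.*

The condition in (b) holds when $f$, $w$ and $\sigma$ each factor into a function of $x$ and a function of $\mathbf z$, as in the simulations of Jiang and Efromovich (2020). A class that violates Assumption 2.3 inherits the lower bounds of its subclasses that satisfy it. The theorem places no restriction on the statistician's rules. In particular, they need not estimate the scale explicitly.

### 2.1 A Procedure Based on an Arbitrary Scale Estimator

Suppose that the scale is estimable from $\lfloor\gamma n\rfloor$ observations for a fixed $\gamma\in(0,1)$. Set $p:=\lfloor\alpha\rfloor+1$ and fix $\iota$ with $\max\{1/3,1/(2\alpha)\}<\iota<1/2$. Let $J_0\asymp n^{1/3}$ and $J\asymp n^\iota$ be powers of two, and put
$$\nu:=n/J,\qquad \tau:=\kappa_n/\ln n,\qquad n_0:=\lceil n\tau\rceil.$$

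Divide $[0,1]$ into $J$ equal bins $b$. Let $\phi(x)\in\mathbb R^p$ contain the Legendre polynomials of degree less than $p$ on the bin of $x$, normalized by $J\int_b\phi\phi^\top=I$. For $g\in L_2$, let $\vartheta(g)$ be the vector with blocks $\vartheta_b(g):=\nu^{1/2}J\int_bg\phi$. The projection $P_Jg$ onto piecewise polynomials equals $\nu^{-1/2}\vartheta_b(g)^\top\phi$ on $b$, and $|\vartheta(g)|^2=n\|P_Jg\|_2^2$.

The procedure has four steps. Whenever a matrix to be inverted is singular, its output is arbitrary.

1. From the complete cases among the first $n_0$ observations, fit a polynomial of degree less than $p$ by least squares on each of $J_0$ equal bins. Call the result $\tilde m$. For the other complete cases set $e_l:=Y_l-\tilde m(X_l)$.

2. Split the other $N-n_0$ observations into $F$ nearly equal folds, where $F$ is fixed and $1-1/F>\gamma$. For each fold, compute $\hat v$ from $\lfloor\gamma n\rfloor$ observations in the remaining folds, using $|e_l|$ with fresh random signs as responses. Within the fold, set $v_l:=\hat v(U_l)$.

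3. Summing over the complete cases with $l>n_0$ and $X_l\in b$, and writing $\phi_l:=\phi(X_l)$, compute
$$T_b:=\nu^{-1/2}\sum v_le_l\phi_l,\quad G_b:=\nu^{-1}\sum v_l\phi_l\phi_l^\top,\quad V_b:=\nu^{-1}\sum v_l^2e_l^2\phi_l\phi_l^\top. \tag{6}$$
Stack these into a vector $T$ and block diagonal matrices $G,V$. With an independent standard normal vector $\zeta$, set
$$W:=\vartheta(\tilde m)+G^{-1}(T+\tau^{1/2}\zeta),\qquad \Sigma:=G^{-1}(V+\tau I)G^{-1}. \tag{7}$$

4. Treat $W$ as an observation from $\mathcal N(\vartheta(m),\Sigma)$ and apply a nearly minimax rule for the given loss.

Only the last step depends on the decision problem.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold. If the scale is estimable with accuracy $t_n$ from $\lfloor\gamma n\rfloor$ observations for some fixed $\gamma\in(0,1)$, then the statistician matches the dealer at price $t_n$.*

*If also $\mathcal I$ is common to all members of $\mathcal H_n$, then a single Markov kernel transforms the statistician's $N_n$ observations into the white noise model*
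$$d\mathbb Y(x)=m(x)dx+(n\mathcal I(x))^{-1/2}d\mathbb W(x), \tag{8}$$
*with total variation error tending to zero uniformly over $\mathcal E\times\mathcal H_n$.*

For the classes in Theorem 2.1(b), the two theorems are converses of each other, apart from the difference between $\gamma n$ and $(1+o(1))n$ observations for the scale. The fraction $\gamma$ may be arbitrarily close to one.

### 2.2 Hölder Scale with Unknown Design and Availability Likelihood

Fix $D\ge1$ and $\beta>0$. The Hölder norm of order $\beta$ is the maximum of the sup norms of the derivatives of order less than $\beta$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest of them. Let $\mathcal H_n$ consist of all $\eta$ such that $B^{-1}\le fw\le B$, $B^{-1}\le\sigma^2\le B$, and $\sigma^2$ has Hölder norm at most $B$. The functions $f$ and $w$ are unknown and merely measurable.

**Proposition 2.1.** *Let Assumption 2.1 hold. For this class, $\Delta(n,n)\to0$ if and only if*
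$$\beta>\frac{D+1}{8\alpha+2}. \tag{9}$$
*If (9) fails, there are constants $0<c<C$ such that, with $k_n:=n^{(D+1)/(2\beta+D+1)}$,*
$$\Delta(n+\lceil Ck_n\rceil,n)\to0,\qquad \liminf_n\Delta(n+\lfloor ck_n\rfloor,n)>0.$$

For example, if $\alpha=2$, a Lipschitz squared scale is free with up to 16 auxiliary covariates. With 17 it costs of order $n^{9/10}$ observations. For every $\beta>0$, a total of $(1+o(1))n$ observations suffices.

### 2.3 Sobolev Scale and the Sharp Constant

Again fix $D\ge1$ and $\beta>0$. Let $f$ and $w$ depend only on $x$, so that $\mathbf Z$ is uniform and independent of $(X,A)$. They are unknown, subject to $B^{-1}\le fw\le B$ and $\int fw=\bar w$ for a given $\bar w\in[B^{-1},1]$. Let $\sigma_0(x)$ be a known pivot with $2/B\le\sigma_0^2\le B/2$, and let $\psi_{\mathbf s}$, $\mathbf s\in\{0,1,\dots\}^D$, be the tensor-product cosine basis. The scales in $\mathcal H_n$ are
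$$\sigma^2(x,\mathbf z)=\sigma_0^2(x)[1+g(\mathbf z)],\quad g=\sum_{\mathbf s}g_{\mathbf s}\psi_{\mathbf s},\quad \sum_{\mathbf s}(\pi|\mathbf s|)^{2\beta}g_{\mathbf s}^2\le Q_1,\quad \|g\|_\infty\le\rho_n.$$
Here $|\mathbf s|$ is the Euclidean norm, $Q_1>0$ is fixed, and $n^{-\beta/(2\beta+D)}\ln n\le\rho_n\to0$. With $\mathcal V_D$ the volume of the unit ball, set
$$r_n:=\Big[\frac{Q_1(2\beta+D)}{D}\Big]^{\frac D{2\beta+D}}\Big[\frac{\beta\,\mathcal V_D}{(2\pi)^D(\beta+D)}\cdot\frac2{n\bar w}\Big]^{\frac{2\beta}{2\beta+D}}. \tag{10}$$

**Proposition 2.2.** *Let Assumption 2.1 hold. For this class, $\Delta(n,n)\to0$ if $\beta>D/(8\alpha+2)$. If $\beta\le D/(8\alpha+2)$, then for every $\delta\in(0,1)$,*
$$\Delta\big(n+\lceil(1+\delta)nr_n\rceil,n\big)\to0,\qquad \liminf_n\Delta\big(n+\lfloor(1-\delta)nr_n\rfloor,n\big)>0.$$

Expression (10) is the minimax risk of Pinsker (1980) for the scale. The smoothness of the regression function decides only whether there is a price. When there is one, it does not depend on $\alpha$ or $Q$.

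## 3. Proofs

We write $\kappa:=\kappa_n$ and $\xi_l:=\sigma(U_l)\epsilon_l$. Positive constants $c,C$ may change from line to line. Remainder terms are uniform in $m$, $\eta$ and the loss, and "with high probability" means with probability tending to one uniformly. All arguments also apply along subsequences. The norm $\|\cdot\|$ of a matrix is its operator norm. Set $\varsigma:=\nu^{-1/2}\ln n$. Since $\nu\ge n^{1/2}$ for large $n$ and $\kappa\ge n^{-1/6}$, we have $\varsigma=o(\kappa)$.

### 3.1 Gaussian Approximations

**Lemma 3.1.** *For $m\in\mathcal E$ and any number $J$ of equal bins, $\|m-P_Jm\|_2\le CJ^{-\alpha}$ and $\|m-P_Jm\|_4\le CJ^{1/4-\alpha}$.*

*Proof.* Split the cosine series at frequency $J$. The tail has $L_2$ norm at most $CJ^{-\alpha}$ and sup norm at most $CJ^{1/2-\alpha}$, and $P_J$ is bounded in both norms. The $p$th derivative of the remaining part has $L_2$ norm at most $CJ^{p-\alpha}$. Taylor's formula on each bin gives the same two bounds for its approximation error. Finally, $\|g\|_4^2\le\|g\|_2\|g\|_\infty$. ∎

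The next lemma is a version of the known fact that a few additional observations are asymptotically worthless; compare Le Cam (1974), Mammen (1986), Low and Zhou (2007) and Axelrod et al. (2022).

**Lemma 3.2.** *Let $M$ and $\Sigma$ be positive definite, with $\|M\|\le C$ and $\Sigma^{-1}\succeq(1-s)M$ for some $s\in[0,1/2]$. A kernel depending on $\Sigma,M,s$ maps $\mathcal N(\vartheta(m),\Sigma)$ to within $Cs/\kappa$ of $\mathcal N(\vartheta(m),M^{-1})$ in total variation, for all $m\in\mathcal E$.*

*Proof.* Add independent noise to make the covariance $M^{-1}/(1-s)$, and multiply by $M^{1/2}$. Let $\mathsf P$ be the orthogonal projection onto the span of $M^{1/2}\vartheta(\varphi_j)$, $j\le\kappa^{-2}$. Then
$$|(I-\mathsf P)M^{1/2}\vartheta(m)|^2\le Cn\kappa^{4\alpha}=C\kappa^{-2}.$$
Apply the map $\mathsf P+(1-s)^{1/2}(I-\mathsf P)$. Compared with $\mathcal N(M^{1/2}\vartheta(m),I)$, the resulting mean is off by at most $Cs/\kappa$. The variance is off by $O(s)$ in at most $2\kappa^{-2}$ directions. Hence the Kullback–Leibler divergence is at most $Cs^2/\kappa^2$. Multiply by $M^{-1/2}$ and use Pinsker's inequality. ∎

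From now on, $M$ is block diagonal with blocks $M_b:=J\int_b\mathcal I\phi\phi^\top$. Its spectrum lies in $[B^{-2},B^2]$.

**Lemma 3.3.** *Uniformly in $\eta$, the dealer's experiment, the Gaussian shift $\mathcal N(\vartheta(m),M^{-1})$ and model (8) are asymptotically equivalent over $m\in\mathcal E$. In particular, their minimax risks differ by $o(1)$, uniformly in the loss.*

*Proof.* Replacing $m$ by $P_Jm$ in (8), or in a sample of size at most $2n$, costs a Kullback–Leibler divergence of at most
$$CnJ^{-2\alpha}\to0. \tag{11}$$
After this replacement, (8) reduces to the Gaussian shift by sufficiency. Given all $(U_l,A_l)$, the dealer's sample reduces to $\mathcal N(\vartheta(m),\hat M^{-1})$, where $\hat M_b:=\nu^{-1}\sum_{X_l\in b}A_l\omega(U_l)\phi_l\phi_l^\top$. Bernstein's inequality gives $\|\hat M-M\|\le\varsigma$ with high probability. The law of the $(U_l,A_l)$ is known to the dealer and free of $m$. Apply Lemma 3.2 in both directions with $s=C\varsigma$. ∎

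**Lemma 3.4.** *Let $a_l\in\mathbb R^p$ satisfy $|a_l|\le\varrho$, and let $V:=\sum a_la_l^\top$ have spectrum in $[c,C]$. Let $s_l$ be independent signs with $|\mathbb Es_l|\le\varepsilon$, where $\varepsilon$ is below a sufficiently small constant. The total variation distance between the law of $\sum(s_l-\mathbb Es_l)a_l+\tau^{1/2}\zeta$ and $\mathcal N(0,V+\tau I)$ is at most*
$$C(\ln n)^{p/2}\big(\varrho^2+\varepsilon^2+\tau^{-p/2}e^{-c\tau/\varrho^2}\big)+C/n.$$

*Proof.* The variance of $s_l$ is $1+O(\varepsilon^2)$ and its third cumulant is $O(\varepsilon)$. For $|y|\le c_0$ with $c_0$ small,
$$\ln\mathbb Ee^{iy(s_l-\mathbb Es_l)}=-\tfrac12y^2[1+O(\varepsilon^2+y^2)].$$
Hence the two characteristic functions differ by at most $C|t|^2(\varepsilon^2+\varrho^2|t|^2)e^{-c|t|^2}$ when $|t|\le c_0/\varrho$. Elsewhere they differ by at most $2e^{-\tau|t|^2/2}$. Fourier inversion bounds the difference of the densities by a constant times the expression in parentheses. By Hoeffding's inequality, both laws put mass $O(1/n)$ outside a ball of radius $C(\ln n)^{1/2}$. ∎

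### 3.2 Proof of Theorem 2.1

A statistician who matches the dealer must be able to predict the dealer's score vector. We show that this vector is a nearly isometric random image of $\omega$, and then convert the prediction into an estimator of $\omega$.

Write $N=N_n=n(1+t)$, so that $0\le t\le(1+o(1))t_n$. Let $k:=\lfloor c_0\kappa^{-2}\rfloor$. Since $\alpha>1$, we have $k^3/n\to0$. Let the entries of $\Phi(x)\in\mathbb R^k$ be an $L_2(\mathcal I(x)dx)$-orthonormal basis of the span of $\varphi_0,\dots,\varphi_{k-1}$. For small $c_0$, the function $m_\theta:=n^{-1/2}\theta^\top\Phi$ lies in $\mathcal E$ whenever $|\theta|^2\le2k$. Define
$$q_n(x):=\mathcal I(x)|\Phi(x)|^2/k,\qquad \|g\|_*^2:=k^{-1}\iint|\Phi|^2fw\,\omega_0^{-1}g^2\,dx\,d\mathbf z. \tag{12}$$
We have $|\Phi|^2\asymp\sum_{j<k}\varphi_j^2\asymp k$, where the last lower bound follows from $\cos^2y+\cos^22y\ge7/16$. Thus $q_n$ has the stated properties, and
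$$\int\ell(v,\eta;x)q_n(x)dx=(1+O(\rho_n))\|v-\omega\|_*^2. \tag{13}$$

Give $\omega$ an arbitrary finitely supported prior on $\mathcal H_n$, and independently let $\theta\sim\mathcal N(0,I)$. All bounds below are uniform in the first prior. Put $O_l:=(U_l,A_l,A_l\xi_l)$ and $\mathcal D:=(O_1,\dots,O_N)$, so that $\mathcal D$ is a sample with $m\equiv0$. Define the random linear map
$$S(g):=n^{-1/2}\sum_{l\le N}A_l\,g(U_l)\,\xi_l\,\Phi(X_l).$$

**Step 1: predicting the score.** Fix $\delta,\delta_1\in(0,1)$ and set $r:=(1+2\delta)t+5\delta k^{-1/2}$. We construct a randomized statistic $\hat S$ of $\mathcal D$ with
$$\mathbb P\big(|S(\omega)-\hat S|^2>kr\big)\le\delta_1+o(1). \tag{14}$$

For fixed $y$ and actions $a\in\mathbb R^k$, let
$$L_0(\theta,a):=\mathbf 1\{|a-\theta|^2>k/2+y(k/2)^{1/2}\}.$$
In (8), the statistic $n^{1/2}\int\Phi\mathcal I\,d\mathbb Y$ has law $\mathcal N(\theta,I)$. Let $R_0(\theta)$ be the $L_0$-risk of one half of this statistic. Under the prior its squared error has law $\chi_k^2/2$. Hence $\mathbb ER_0(\theta)\to\Psi(y)$, where $\Psi$ is the standard normal upper tail.

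Take the loss $L:=[1+L_0-R_0(\theta)]/2$ for $m=m_\theta$ with $|\theta|^2\le2k$, and $L:=0$ for other $m$. Since $\mathcal I$ is common, Lemma 3.3 gives $R_n(L,\eta)\le1/2+o(1)$ for all $\eta$. As $\Delta(N,n)\to0$, the statistician has a rule $\hat a$ with $L_0$-risk at most $R_0(\theta)+o(1)$ for all these $\theta$ and all $\eta$. The prior mass of $\{|\theta|^2>2k\}$ vanishes, so
$$\mathbb P\big(|\hat a-\theta|^2>k/2+y(k/2)^{1/2}\big)\le\Psi(y)+o(1). \tag{15}$$

Let $\Gamma:=n^{-1}\sum A_l\omega(U_l)\Phi(X_l)\Phi(X_l)^\top$. Its mean is $(1+t)I$, and its variance in Frobenius norm is $O(k^2/n)$. Given $\omega$ and the statistician's sample, $\theta$ is normal with covariance $(I+\Gamma)^{-1}$ and mean
$$\mu=\theta+(I+\Gamma)^{-1}(S(\omega)-\theta)=\theta+\frac{S(\omega)-\theta}{2+t}+o_P(1). \tag{16}$$
The remainder has norm $O_P(k^{3/2}n^{-1/2})$.

Write $\theta-\mu=(I+\Gamma)^{-1/2}\zeta$, where $\zeta$ is standard normal and independent of $(\Gamma,\mu,\hat a)$. Then
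$$|\theta-\mu|^2=\frac{|\zeta|^2}{2+t}+O_P(k^2n^{-1/2})=\frac{|\zeta|^2}2-(1+o_P(1))\frac{kt}4+o_P(k^{1/2}).$$
The cross term $\langle\theta-\mu,\mu-\hat a\rangle$ is conditionally centered with variance at most $|\mu-\hat a|^2$. Consider the event
$$E:=\{|\mu-\hat a|^2>(1+\delta)kt/4+\delta k^{1/2}\}.$$
On $E$, outside a set of vanishing probability, $|\hat a-\theta|^2\ge|\zeta|^2/2+\delta k^{1/2}/2$. Since $E$ is independent of $\zeta$, (15) yields
$$\mathbb P(E)\le\frac{\Psi(y)}{\Psi(y-2^{-1/2}\delta)}+o(1).$$
Choose $y$ so large that this ratio is at most $\delta_1$. By (16), $\hat S:=\theta+(2+t)(\hat a-\theta)$ satisfies (14). It is a randomized statistic of $\mathcal D$, because one can draw $\theta$ and add $m_\theta(X_l)$ to the available responses.

**Step 2: the map $S$ preserves posterior distances.** Let $\omega^1,\omega^2$ be conditionally independent draws from the posterior given $\mathcal D$. Set $g:=\omega^1-\omega^2$ and $d_g:=\|g\|_*^2+\kappa$. We claim that
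$$k^{-1}|S(g)|^2-\|g\|_*^2=o_P(d_g). \tag{17}$$
The function $g$ depends on $\mathcal D$. We handle this by leaving out two observations. Posterior draws and leave-out arguments of this kind are standard in Bayesian inference problems; see Barbier et al. (2019).

Let $\Pi$ be the posterior given $O_3,\dots,O_N$. Let $P_0$ be the law of $O_1$ under $\omega_0$, and let $\lambda_\omega$ be the density of $(O_1,O_2)$ under $\omega$ relative to $P_0\otimes P_0$. Given $O_3,\dots,O_N$, the law of $(\omega^1,\omega^2,O_1,O_2)$ has density
$$\lambda_{\omega^1}\lambda_{\omega^2}\Big/\int\lambda_\omega\,\Pi(d\omega)$$
relative to the product law $\Pi\otimes\Pi\otimes P_0\otimes P_0$. The logarithm of this density is at most $C\rho_n(1+A_1\xi_1^2+A_2\xi_2^2)$ in absolute value.

Consider a nonnegative function of $(g,U_1,A_1,U_2,A_2)$ multiplied by fixed even powers of $A_1\xi_1$ and $A_2\xi_2$. Integrating out the normal errors shows that its expectation is $1+O(\rho_n)$ times its expectation under the product law. Write $\mathbb E_0$ for the latter, averaged over $O_3,\dots,O_N$.

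The diagonal part of $k^{-1}|S(g)|^2$ is $n^{-1}\sum h_l$, where $h_l:=k^{-1}A_lg^2(U_l)\xi_l^2|\Phi(X_l)|^2$. Under the product law and given $g$, the variables $h_1,h_2$ are independent with mean $\|g\|_*^2$ and second moment at most $C\|g\|_*^2$. Hence each of
$$\mathbb E\frac{h_1h_2}{d_g^2},\qquad \mathbb E\frac{h_1\|g\|_*^2}{d_g^2},\qquad \mathbb E\frac{\|g\|_*^4}{d_g^2}$$
equals $\mathbb E_0(\|g\|_*^4/d_g^2)+O(\rho_n)$. Expanding the square and using exchangeability of the observations,
$$\mathbb E\Big[d_g^{-2}\Big(N^{-1}\sum h_l-\|g\|_*^2\Big)^2\Big]\le C\rho_n+\frac C{n\kappa}\to0.$$

The posterior does not depend on the signs of the $\xi_l$. These signs are therefore independent and symmetric given $g$ and all $(U_l,A_l,A_l|\xi_l|)$. So the off-diagonal part, divided by $d_g$, has second moment at most
$$\frac C{k^2}\,\mathbb E_0\Big[d_g^{-2}\langle\Phi(X_1),\Phi(X_2)\rangle^2\prod_{l=1}^2A_lg^2(U_l)\xi_l^2\Big]\le\frac Ck\,\mathbb E_0\frac{\|g\|_*^2}{d_g^2}\le\frac C{k\kappa}\to0.$$
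The first inequality uses the boundedness of $g$ and the identity $\int\langle\Phi(x),\Phi(x')\rangle^2\mathcal I(x')dx'=|\Phi(x)|^2$. Since $N/n\to1$, (17) follows.

**Step 3: an estimator of the scale.** For points $x_1,\dots,x_j$ of a Hilbert space, convex duality shows that the smallest enclosing ball has squared radius
$$\mathsf R^2=\max_\lambda\tfrac12\sum_{i,i'}\lambda_i\lambda_{i'}\|x_i-x_{i'}\|^2. \tag{18}$$
The maximum is over probability vectors, and the center is $z=\sum\lambda_ix_i$ for a maximizer. Averaging with this $\lambda$ gives, for every $z'$,
$$\max_i\|x_i-z'\|^2\ge\mathsf R^2+\|z-z'\|^2. \tag{19}$$
We use (19) as in the core-set argument of Bădoiu and Clarkson (2003).

Given $\mathcal D$, draw $\omega^1,\dots,\omega^j$ from the posterior, independently of each other and of $\hat S$, with $j$ fixed. Each triple $(\omega^i,\mathcal D,\hat S)$ has the law of $(\omega,\mathcal D,\hat S)$. Let $\mathsf R_i$ and $z_i$ be the radius and center of the smallest $\|\cdot\|_*$-ball containing the first $i$ draws.

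By (14), with probability at least $1-j\delta_1-o(1)$, all the points $k^{-1/2}S(\omega^i)$ lie in one ball of squared radius $r$. Since $r\ge c\delta\kappa$, relations (17) and (18) give $\mathsf R_j^2\le(1+\delta)r$ with the same probability bound.

On that event, (19) implies $\sum_{i<j}\|z_{i+1}-z_i\|_*^2\le\mathsf R_j^2\le2r$. Thus all but at most $2/\delta^2$ indices $i<j$ satisfy
$$\|\omega^{i+1}-z_i\|_*\le\mathsf R_j+\delta r^{1/2}\le(1+2\delta)r^{1/2}.$$
Choose $i$ uniformly from $\{1,\dots,j-1\}$ and set $\hat v:=z_i$. The pair $(\omega^{i+1},z_i)$ has the same law as $(\omega,\hat v)$. Therefore
$$\mathbb P\big(\|\hat v-\omega\|_*^2>(1+2\delta)^2r\big)\le\frac2{\delta^2(j-1)}+j\delta_1+o(1). \tag{20}$$
Taking first $j$ large and then $\delta_1$ small makes the right side at most $\delta+o(1)$.

**Step 4: removing the prior.** We use the minimax theorem in the following form (Le Cam 1986; Strasser 1985). For a dominated experiment, a compact metrizable action space and a bounded loss that is lower semicontinuous in the action, the minimax risk equals the supremum of the Bayes risks over finitely supported priors.

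Take the actions $\{v:B^{-1}\le v\le B\}$ with the weak topology of $\|\cdot\|_*$, and take the indicator in (20) as the loss. The conditions hold, so one estimator has failure probability at most $\delta+o(1)$ uniformly over $\mathcal H_n$. Let $\delta$ tend to zero slowly and use (13). This proves (a).

For (b), put $b_\eta(\mathbf z):=fw\omega/\mathcal I$ and $\hat b(x,\mathbf z):=fw\hat v/\mathcal I$. Then $\ell(\hat v,\eta;x)=\int(\hat b-b_\eta)^2/b_\eta\,d\mathbf z$, with the integral taken over $\{b_\eta>0\}$. Replace $\hat b$ by $\int\hat b(x,\mathbf z)q_n(x)dx$, which is possible because $f,w,\mathcal I$ are known. The new loss is constant in $x$, and by Jensen's inequality it is at most $\int\ell(\hat v,\eta;x)q_n(x)dx$. ∎

### 3.3 Proof of Theorem 2.2

In (5), write $t_n'\le t''+o(\kappa)$ with $0\le t''=(1+o(1))t_n$, and take $N:=\lfloor n/(1-t'')\rfloor$. Then
$$\frac{N-n_0}n(1-t_n')\ge1-o(\kappa). \tag{21}$$
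By (11), we may assume that the data are generated with $P_Jm$ in place of $m$.

**Step 1: the pilot.** Put $u:=P_Jm-\tilde m$ and $\lambda:=n_0/J_0$. By Bernstein's inequality, with high probability every pilot bin has $O(\lambda)$ complete cases, and its Gram matrix divided by $\lambda$ has spectrum in $[c,C]$.

The function $\tilde m-P_{J_0}m$ is the sum of the least squares fits to the errors $\xi_l$ and to $y:=P_Jm-P_{J_0}m$. On the above event, the fourth power of the $L_4$ norm of the first fit has conditional mean $O(\lambda^{-2})$. For the second fit it is at most $Cn_0^{-1}\sum_{l\le n_0}A_ly^4(X_l)$, by Hölder's inequality in each bin. Lemma 3.1 now gives
$$\|u\|_4^4=O_P\big(J_0^2/n_0^2+J_0^{1-4\alpha}\big)=O_P\big(n^{-4/3+1/(2\alpha+1)}\ln^2n+n^{(1-4\alpha)/3}\big).$$
As $\alpha>1$, we have $\|u\|_4^4\le n^{-1-c}$ with high probability. Condition on a pilot with this property.

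The bins are nested, so $u$ is a polynomial on each of the $J$ bins. With $u_b:=\sup_b|u|$, equivalence of norms for polynomials yields
$$\sum_bu_b^2\le CJn^{-1/2},\qquad \sum_bu_b^4\le CJ/n,\qquad \max_bu_b\le Cn^{-1/8}. \tag{22}$$

**Step 2: absolute residuals.** Let $\mathcal F$ be generated by $(U_l,A_l,A_l|e_l|)$, $l>n_0$, and the randomization used in computing the weights. The weights and the matrices $G,V,\Sigma$ are $\mathcal F$-measurable.

We have $e_l=u(X_l)+\xi_l$. Given $U_l$, the density of $|e_l|$ relative to that of $|\xi_l|$ is $\cosh(u\omega e)\exp(-u^2\omega/2)$. The corresponding chi-square divergence is $\cosh(u^2\omega)-1\le Cu^4$. Since $N\|u\|_4^4\to0$, the law on $\mathcal F$ is within $o(1)$ in total variation of the law with $u=0$.

Define the unobservable blocks $H_b:=\nu^{-1}\sum v_l\omega(U_l)e_l^2\phi_l\phi_l^\top$. We claim that the following $\mathcal F$-measurable event has high probability:
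$$\begin{gathered}\max_l|e_l|\le\ln n,\qquad cI\preceq G,V\preceq CI,\qquad \|H-G\|\le\varsigma,\\ 2G-V\succeq\frac{N-n_0}n(1-t_n')M-\varsigma I.\end{gathered} \tag{23}$$
It suffices to check this when $u=0$. Then (5) applies to each of the $F$ estimators. Given its estimator, each fold contributes a sum of independent terms to $G_b$, $V_b$ and $H_b$. By Bernstein's inequality for subexponential variables, these contributions are within $o(\varsigma)$ of their conditional means, for all bins at once, with high probability.

The conditional means for $H_b$ and $G_b$ coincide. Those for $G_b$ and $V_b$ have spectrum in $[c,C]$ by Assumption 2.2. The last relation in (23) follows from the identity
$$\int fw\,(2\hat v-\hat v^2\sigma^2)\,d\mathbf z=\mathcal I(x)[1-\ell(\hat v,\eta;x)].$$

**Step 3: signs.** Condition on $\mathcal F$, on the event (23). Every bin then has $O(\nu)$ complete cases. The signs of the $e_l$ are independent with means $\tanh(u(X_l)\omega(U_l)|e_l|)$. Since $|\tanh y-y|\le|y|^3$,
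$$|\mathbb E(T_b\mid\mathcal F)-H_b\vartheta_b(u)|\le C\nu^{1/2}u_b^3\ln^4n.$$
Together with (22) and (23), this gives
$$|\mathbb E(T\mid\mathcal F)-G\vartheta(u)|^2\le C\nu\ln^8n\sum_bu_b^6+2\varsigma^2n\|u\|_2^2\le Cn^{-1/4}\ln^8n+CJn^{-1/2}\ln^2n\to0.$$

Apply Lemma 3.4 in each bin, with $a_l=\nu^{-1/2}v_l|e_l|\phi_l$, $\varrho=C\varsigma$ and $\varepsilon=Cu_b\ln n$. The bins are conditionally independent, and $\tau/\varrho^2$ exceeds a positive power of $n$. The errors therefore sum to at most
$$C(\ln n)^{p/2+2}\big(J^2/n+Jn^{-1/2}\big)+o(1)\to0.$$
So the conditional law of $T+\tau^{1/2}\zeta$ is within $o(1)$ of $\mathcal N(G\vartheta(u),V+\tau I)$. By (7), the conditional law of $W$ is within $o(1)$ of $\mathcal N(\vartheta(m),\Sigma)$.

**Step 4: comparison with the dealer.** For positive definite $V'$, expanding $(G-V')V'^{-1}(G-V')\succeq0$ gives $GV'^{-1}G\succeq2G-V'$. Hence (21) and (23) imply
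$$\Sigma^{-1}\succeq2G-V-\tau I\succeq(1-o(\kappa))M.$$
To choose the rule measurably, replace $\Sigma$ by the first matrix $\Sigma'$ in an enumeration of the rational symmetric matrices such that $\Sigma\preceq\Sigma'\preceq(1+1/n)\Sigma$. Add independent $\mathcal N(0,\Sigma'-\Sigma)$ noise to $W$. For each of the countably many $\Sigma'$, fix a rule within $1/n$ of minimax for $\mathcal N(\vartheta(m),\Sigma')$.

By Lemmas 3.2 and 3.3, that minimax risk is at most $R_n(L,\eta)+o(1)$. By Step 3, the same bound holds for the statistician's conditional risk on an event of high probability. The loss is bounded, so $\Delta(N,n)\to0$.

If $\mathcal I$ is common, then $M$ is known. Applying the kernels of Lemmas 3.2 and 3.3 to $W$ produces (8). ∎

### 3.4 Proof of Proposition 2.1

Divide $[0,1]^{D+1}$ into cubes of side $h\asymp n^{-1/(2\beta+D+1)}$, and put $\lambda:=nh^{D+1}\asymp h^{-2\beta}$. Then $nh^{2\beta}\asymp k_n$. If (9) holds, $h^{2\beta}=o(\kappa)$. Otherwise $h^{2\beta}\ge c\kappa$.

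*Upper bound.* From $\lfloor n/2\rfloor$ observations with $m\equiv0$, fit a polynomial of degree less than $\beta$ to the available $Y_l^2$ in each cube. Truncate the fit to $[B^{-1},B]$ and take its reciprocal as $\hat v$.

With high probability, all Gram matrices in the rescaled monomial basis $\mathbf p$, divided by $\lambda$, have spectrum in $[c,C]$. Condition on such a design. By Taylor's formula, in cube $i$,
$$|\hat v-\omega|\le Ch^\beta(1+|W_i|),\qquad W_i:=\lambda^{-1/2}\sum_{U_l\in i}A_l(\xi_l^2-\sigma^2(U_l))\mathbf p(U_l).$$
The $W_i$ are independent with bounded eighth moments. A slab of cubes sharing an $x$-interval has $h^{-D}$ members. By Markov's inequality for the fourth moment, the average of $|W_i|^2$ over a slab exceeds its mean by one with probability $O(h^{2D})$. There are $1/h$ slabs and $D\ge1$, so $\sup_x\ell\le Ch^{2\beta}$ with high probability. Apply Theorem 2.2, with $t_n=0$ if (9) holds and $t_n=Ch^{2\beta}$ otherwise.

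*Lower bound.* Let $f\equiv w\equiv1$. Take a smooth nonzero $\psi$ with compact support in $(0,1)^{D+1}$ and $\int\psi(x,\mathbf z)d\mathbf z=0$ for every $x$. Let $\psi_i$ be its rescaling to cube $i$, and consider
$$\omega=1+ah^\beta\sum_is_i\psi_i,\qquad s_i\in\{-1,1\}.$$
For small $a>0$, these precisions form a subclass that satisfies Assumption 2.3 with $\mathcal I\equiv1$.

By the Varshamov–Gilbert bound, at least $\exp(ch^{-D-1})$ of them have pairwise squared $L_2$ distances at least $ca^2h^{2\beta}$. For $2n$ observations, their Kullback–Leibler divergences are at most $Ca^2nh^{2\beta}\le Ca^2h^{-D-1}$. For small $a$, Fano's inequality (Tsybakov 2009) shows that every estimator has $\|\hat v-\omega\|_2^2\ge c'h^{2\beta}$ with probability at least $1/2$ for some member.

Since $q_n\ge c$, Theorem 2.1(a) shows that matching at price $t_n$ requires $(1+o(1))t_n+o(\kappa)\ge c''h^{2\beta}$. When (9) fails, this excludes $t_n=c''h^{2\beta}/2$ along every subsequence. ∎

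### 3.5 Proof of Proposition 2.2

Put $\varepsilon^2:=2/(n\bar w)$ and $a_{\mathbf s}:=(\pi|\mathbf s|)^\beta$. Define $\Lambda$ by $\varepsilon^2\sum a_{\mathbf s}(\Lambda-a_{\mathbf s})_+=Q_1$, and let $b_{\mathbf s}:=(1-a_{\mathbf s}/\Lambda)_+$. The number of indices with $\pi|\mathbf s|\le y$ is $(1+o(1))\mathcal V_D(y/2\pi)^D$. Replacing sums by integrals gives
$$\varepsilon^2\sum b_{\mathbf s}=(1+o(1))r_n.$$
The number $K$ of nonzero $b_{\mathbf s}$ is of order $nr_n$. If $\beta>D/(8\alpha+2)$ then $r_n=o(\kappa)$, and otherwise $r_n\ge c\kappa$. For $\hat v=\sigma_0^{-2}(1+\hat g)^{-1}$ with $\|\hat g\|_\infty\le\rho_n$,
$$\ell(\hat v,\eta;x)=(1+O(\rho_n))\|\hat g-g\|_2^2. \tag{24}$$

*Upper bound.* From $s=\lfloor\gamma n\rfloor$ observations with $m\equiv0$, compute
$$\hat g_{\mathbf s}:=(s\bar w)^{-1}\sum_lA_l\big[Y_l^2/\sigma_0^2(X_l)-1\big]\psi_{\mathbf s}(\mathbf Z_l),\qquad \hat g:=\sum b_{\mathbf s}\hat g_{\mathbf s}\psi_{\mathbf s}.$$
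The coefficients are unbiased, with covariance matrix at most $(1+o(1))\gamma^{-1}\varepsilon^2I$. The squared bias of $\hat g$ is at most $Q_1/\Lambda^2=\varepsilon^2\sum b_{\mathbf s}(1-b_{\mathbf s})$. Hence $\mathbb E\|\hat g-g\|_2^2\le(1+o(1))r_n/\gamma$.

The stochastic part of $\hat g$ is a sum of independent centered terms whose norms have fourth moments $O(K^2/n^4)$. Its squared norm therefore has variance $O(K^2/n^3+K/n^2)$. Its inner product with the bias has variance $O(r_n/n)$. Both are $o(r_n^2)$, so $\|\hat g-g\|_2^2\le(1+o(1))r_n/\gamma$ with high probability.

Truncate $\hat g$ to $[-\rho_n,\rho_n]$ and use (24). Theorem 2.2, with $\gamma$ close to one, gives both convergence claims.

*Lower bound.* Let $\beta\le D/(8\alpha+2)$, and suppose that the regret in the last assertion tends to zero along a subsequence. Fix $f$ and $w$, and keep only the scales with $\int(1+g)^{-1}d\mathbf z=1$. This subclass satisfies the conditions of Theorem 2.1(b). After truncation, (24) gives an estimator with
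$$\|\hat g-g\|_2^2\le(1-\delta+o(1))r_n \tag{25}$$
with high probability. We contradict this by the usual van Trees argument for Pinsker's bound.

Fix a small $\delta_1>0$. For the indices with $\delta_1\Lambda\le a_{\mathbf s}<\Lambda$, set $\lambda_{\mathbf s}:=\varepsilon^2(\Lambda/a_{\mathbf s}-1)$ and $\theta_{\mathbf s}:=\lambda_{\mathbf s}^{1/2}\zeta_{\mathbf s}$. The $\zeta_{\mathbf s}$ are independent with a smooth, symmetric, compactly supported density of variance less than one and Fisher information at most $1+\delta_1$. The support of $\theta$ is a box of squared diameter $O(r_n)$. Put $g_\theta:=\sum\theta_{\mathbf s}\psi_{\mathbf s}$.

Let $\chi$ be smooth and equal to the identity on $[-\rho_n/8,\rho_n/8]$, with $|\chi|\le\rho_n/4$ and $|\chi'|\le1$. Define
$$\sigma_\theta^2:=\sigma_0^2\,c_\theta[1+\chi(g_\theta)],\qquad c_\theta:=\int[1+\chi(g_\theta)]^{-1}d\mathbf z.$$
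Hoeffding's inequality on a polynomially fine grid gives $\|g_\theta\|_\infty=O_P((r_n\ln n)^{1/2})=o_P(\rho_n)$. Chebyshev's inequality gives $\sum a_{\mathbf s}^2\theta_{\mathbf s}^2\le(1-c)Q_1$ with high probability. Since $\int g_\theta=0$, we then have $c_\theta=1+O(r_n)$. So with high probability $\sigma_\theta$ lies in the subclass, and its $g$ is within $O(r_n)$ of $g_\theta$ in $L_2$.

Project the coefficients of $\hat g$ onto the box to obtain $\hat\theta$. By (25) and the bound on the diameter,
$$\mathbb E|\hat\theta-\theta|^2\le(1-\delta+o(1))r_n. \tag{26}$$

The derivative of $\ln\sigma_\theta^2$ in $\theta_{\mathbf s}$ is $\chi'(g_\theta)\psi_{\mathbf s}/[1+\chi(g_\theta)]$, centered with respect to the density $c_\theta^{-1}[1+\chi(g_\theta)]^{-1}=1+O(\rho_n)$. Its squared $L_2$ norm is thus at most $1+O(\rho_n)$. Consequently $(1+o(1))n$ observations carry Fisher information at most $(1+o(1))\varepsilon^{-2}$ about $\theta_{\mathbf s}$, for every $\theta$.

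The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error below by the reciprocal of the sum of the average sample information and the prior information. Hence
$$\mathbb E|\hat\theta-\theta|^2\ge\sum_{\mathbf s}\frac1{(1+o(1))\varepsilon^{-2}+(1+\delta_1)/\lambda_{\mathbf s}}\ge\frac{1-C\delta_1^{D/\beta}-o(1)}{1+\delta_1}\,r_n.$$
For small $\delta_1$ this contradicts (26). ∎

## 4. Conclusion and Future Work

For normal errors and $\alpha>1$, a scale error $t_n$ can be compensated by about $nt_n$ additional observations in every decision problem with a bounded loss. For the shrinking classes of Theorem 2.1(b), no procedure obtains a better exchange. Errors of order $o(n^{-1/(4\alpha+2)})$ need no compensation. In the Hölder setting, not knowing the design density and the availability likelihood changes neither the threshold nor the order of the price.

Several questions remain. When the nuisance does not factorize, our upper bound uses the largest error over $x$ and our lower bound uses an average, so the constant in Proposition 2.1 is not determined. Unbounded losses, including the untruncated MISE, need a separate uniform integrability argument. The range $1/2<\alpha\le1$ is not covered. Finally, when the predictor is missing with a probability that depends on the response, the available errors need not be symmetric, and both proofs rely on that symmetry.
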